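# A Short Proof of Point-wise Coverage Guarantees under a Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is easier to trust when it comes with an interval containing the true label probability. Ananthakrishnan, Ben-David, Lechner and Urner [2021] construct such intervals from i.i.d. binary-labelled data on $[0,1]^d$, assuming that the label probability is Lipschitz with a known constant. With high probability their intervals are valid at every point and, for large samples, short on most of the domain. We derive both guarantees, for the same intervals, from one elementary tail bound and two short deterministic inequalities. The only correction needed is to the number and diameter of the grid cells. We also give short arguments for two of their results on generative models, one with a necessary correction to its sample bound.

## 1 INTRODUCTION

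Low average error says little about the prediction at a particular point. Ananthakrishnan, Ben-David, Lechner and Urner [2021], henceforth ABLU, study which kinds of prior knowledge allow a learner to certify individual predictions. Their Theorems 1 and 2 show that a known Lipschitz constant suffices: a grid algorithm returns intervals that are valid everywhere and eventually short at most points. We take this pair as their main theorem. All their statements are used here in the form argued for in their supplementary material.

The algorithm estimates the label probability in a cell by a ratio of two random counts. ABLU control the numerator and denominator separately, propagate both errors through the ratio, and then treat heavy and light cells as separate cases. Two observations remove these steps.

- **Validity concerns an ordinary i.i.d. average.** Multiply the estimation error in a cell by the cell's empirical mass. Up to the Lipschitz error, the result is the sample average of one bounded, mean-zero variable.
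- **Mass times radius is small in every cell.** The same bound holds for heavy, light and empty cells. Summing it bounds the average interval length.

The proof uses none of ABLU's lemmas, and we prove the one tail bound it needs. Section 4 states the main result, and Section 5 treats generative models. The proofs are in Appendix A, and Appendix B compares the main proof with the alternatives.

## 2 RELATED WORK

**Intervals on a partition.** The closest work is ABLU, whose algorithm and theorem we use. The simplest alternative argument we know conditions on the cells of the sample points and applies a concentration inequality within each cell. Gupta, Podkopaev and Ramdas [2020] and Gupta and Ramdas [2021] obtain calibration guarantees from cell-wise bounds of this kind. Barber [2020] studies the limits of inference on label probabilities without distributional assumptions.

**Residuals and ratios.** Splitting the error of a local average into residuals and bias is standard [Györfi et al., 2002]. Murali, Rojas and Baumann [2026] use this split for kernel estimates of Lipschitz class probabilities. Clearing the denominator of a ratio to obtain a centred statistic is the idea of Fieller [1954]. Our Lemma 1 and its proof are classical [Hoeffding, 1963; Azuma, 1967]. We contribute the short derivation, and claim none of these tools as new.

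**Plug-in rules.** Bounds on classification risk in terms of the $L_1$ errors of class densities appear in Devroye, Györfi and Lugosi [1996, Problem 2.10] and Palmer and Goldberg [2006]. The identity in our proof of Theorem 3 condenses a calculation of ABLU.

## 3 SETUP

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $P_X$. Its *conditional labelling function* (CLF) is a fixed version $\ell:\mathcal X\to[0,1]$ of $\Pr[Y=1\mid X=x]$. The learner receives an i.i.d. sample $S=((X_i,Y_i))_{i=1}^m$ and returns an interval $I(x)$, of length $|I(x)|$, for each $x$.

The output is *point-wise valid* if $\ell(x)\in I(x)$ for every $x\in\mathcal X$. *Non-triviality* asks that $\Pr_{X\sim P_X}[|I(X)|>\epsilon_c]<\epsilon_x$ for given tolerances $\epsilon_c,\epsilon_x$.

An $(\epsilon,\delta)$-*CLF-learner* returns a function $h:\mathcal X\to[0,1]$ that satisfies $\mathbb E_X|\ell(X)-h(X)|\le\epsilon$ with probability at least $1-\delta$ over $S$.

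## 4 COVERAGE UNDER A LIPSCHITZ ASSUMPTION

Let $\mathcal X$ be a metric space with a fixed partition into $K$ measurable cells of diameter at most $D$. For a cell $c$, write $p_c=P_X(c)$. Let $\hat p_c$ be the fraction of sample points in $c$, and let $\hat\ell_c$ be their mean label, or $0$ if there are none.

**Algorithm 1 (ABLU).** Given $S$, the partition, $\lambda\ge0$ and $\delta\in(0,1)$, set

$$
w=\sqrt{\frac{\ln(8K/\delta)}{2m}},\qquad
\rho_c=\begin{cases}\dfrac{2w}{\hat p_c-w}&\text{if }\hat p_c>3w,\\[2mm] 1&\text{otherwise.}\end{cases}
$$

For $x\in c$, return

$$
I(x)=[\,\hat\ell_c-\rho_c-\lambda D,\ \hat\ell_c+\rho_c+\lambda D\,].
$$

The fraction $2w/(\hat p_c-w)$ is exactly ABLU's radius $w_\ell(m,\delta/(2K),\hat p_c)$. We replace it by $1$ where it is undefined or at least $1$, since the interval then says nothing about a number in $[0,1]$.

**Theorem 1.** *Suppose $\ell$ is $\lambda$-Lipschitz. For every $m\ge1$, with probability at least $1-\delta$ over $S$, both of the following hold.*

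*(a) $\ell(x)\in I(x)$ for every $x\in\mathcal X$.*

*(b) $p_c\rho_c\le5w$ for every cell $c$, and hence $\mathbb E_X|I(X)|\le10Kw+2\lambda D$.*

Part (a) also gives ABLU's confidence scores. The probability of label $1$ at $x$ is at least $\min I(x)$, and that of label $0$ is at least $1-\max I(x)$.

**Theorem 2.** *Let $\mathcal X=[0,1]^d$ with the Euclidean metric. Run Algorithm 1 on the grid of side $r=m^{-1/(8d)}$, with $K=\lceil1/r\rceil^d$ and $D=r\sqrt d$. For all $\epsilon_x,\epsilon_c,\delta\in(0,1)$ there is $M=M(\epsilon_x,\epsilon_c,\delta,\lambda,d)$ with the following property. For every $m\ge M$ and every $P$ with $\lambda$-Lipschitz CLF, with probability at least $1-\delta$ the output is point-wise valid and*

$$
\Pr_{X\sim P_X}\big[|I(X)|>\epsilon_c\big]<\epsilon_x .
$$

An interval of length at most $\epsilon_c<1$ has $\rho_c<1$, so Theorem 2 holds equally for the uncapped radii.

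**The grid constants.** ABLU write $r^d$ for the number of cells and $r\sqrt2$ for their diameter. We use the actual count $K$. Theorem 1 gives their term $\lambda r\sqrt2$ whenever $r\sqrt2$ does bound the diameter.

For the Euclidean metric and $d\ge3$, that term must be corrected. Let $P_X$ be a point mass at the origin, and take $\ell(x)=\lambda\|x\|$ with $\lambda=1/\sqrt d$. Every label is $0$. For fixed $r\le1$, the printed upper endpoint in the origin's cell tends to $\lambda r\sqrt2$ as $m\to\infty$, while $\ell$ approaches $\lambda r\sqrt d$ at the opposite corner.

## 5 GENERATIVE MODELS

Clearing the denominator also shortens ABLU's reduction from CLF-learning to density estimation, their Theorem 5. The main proof does not depend on this section.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, and let $\mathcal F$ be a class of densities with respect to a common measure. Suppose a density estimator has $L_1$ error at most $\epsilon/3$, with probability at least $1-\delta/3$, whenever it receives at least $N$ i.i.d. points from a member of $\mathcal F$. Then the distributions whose two class-conditional densities lie in $\mathcal F$ have an $(\epsilon,\delta)$-CLF-learner for every*

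$$
m\ge\max\{6N/\epsilon,\ 72\,\epsilon^{-2}\ln(6/\delta)\}.
$$

ABLU's proof ends with the smaller bound $\max\{N,\frac92\epsilon^{-2}\ln(6/\delta)\}$. That bound fails in general, because each class receives only part of the sample. We have not optimized our constants, but the factor $1/\epsilon$ is unavoidable.

**Example 1.** *Let $q\ge3$ be prime, $n\ge32$, and $\epsilon=\delta=1/(3(q+1))$. There is a class satisfying the hypothesis of Theorem 3 with $N=n+4$ for which every $(\epsilon,\delta)$-CLF-learner needs more than $n/(6\epsilon)$ examples.*

Appendix D of ABLU contains another result numbered Theorem 1. It says that sufficiently separated symmetric Gaussian mixtures have arbitrarily small CLF sample complexity. One example suffices, even for uniform approximation.

**Theorem 4.** *Let $\epsilon>0$ and $\mu=2+1/\epsilon$. Suppose $Y$ is a fair bit and, given $Y$, $X\sim\mathcal N((2Y-1)\theta,1)$ for an unknown $\theta\ge\mu$. From one labelled example one can compute $h$ such that $\sup_x|h(x)-\ell(x)|<\epsilon$ with probability at least $3/4$.*

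## 6 DISCUSSION

Validity and non-triviality of ABLU's intervals follow from the same event, on which $2K$ sample averages are close to zero. No assumption on $P_X$ is needed. We do not claim that these intervals have optimal length. Nor do we revisit ABLU's Theorems 3 and 4 on region-wise error, which already follow quickly from uniform convergence.

## A PROOFS

### A.1 A USEFUL LEMMA

**Lemma 1.** *If $Z_1,\dots,Z_m\in[-1,1]$ are i.i.d. with mean zero and $t>0$, then $\Pr\big[|\frac1m\sum_iZ_i|>t\big]\le2e^{-mt^2/2}$.*

*Proof.* Convexity gives $e^{tz}\le\cosh t+z\sinh t$ for $z\in[-1,1]$. Hence $\mathbb Ee^{tZ_i}\le\cosh t\le e^{t^2/2}$, where the last step compares power series using $(2k)!\ge2^kk!$. Markov's inequality for $e^{t\sum_iZ_i}$ gives $\Pr[\sum_iZ_i>mt]\le e^{-mt^2}e^{mt^2/2}$. The same holds for $-Z_i$. ∎

### A.2 COVERAGE UNDER A LIPSCHITZ ASSUMPTION

*Proof of Theorem 1.* For each cell $c$, the variables

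$$
\mathbf 1[X\in c]\,(Y-\ell(X))\qquad\text{and}\qquad\mathbf 1[X\in c]-p_c
$$

lie in $[-1,1]$ and have mean zero, by the definitions of $\ell$ and $p_c$. Apply Lemma 1 with $t=2w$ to these $2K$ variables. Except with probability at most $4Ke^{-2mw^2}=\delta/2$, every cell satisfies

$$
\Big|\frac1m\sum_{i:X_i\in c}\big(Y_i-\ell(X_i)\big)\Big|\le2w
\qquad\text{and}\qquad p_c\le\hat p_c+2w. \tag{1}
$$

Fix a sample for which this holds.

(a) Let $x\in c$. If $\rho_c=1$, then $I(x)\supseteq[0,1]$. Otherwise $\hat p_c>0$ and $2w\le\hat p_c\rho_c$. Replacing $\ell(X_i)$ by $\ell(x)$ changes each of the $m\hat p_c$ summands in (1) by at most $\lambda D$. Therefore

$$
\hat p_c\,|\hat\ell_c-\ell(x)|\le2w+\hat p_c\lambda D\le\hat p_c(\rho_c+\lambda D),
$$

which says that $\ell(x)\in I(x)$.

(b) By definition, every cell has $(\hat p_c-w)\rho_c\le2w$ and $\rho_c\le1$. So (1) gives

$$
p_c\rho_c\le(\hat p_c-w)\rho_c+3w\rho_c\le5w.
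$$

Summing over cells, $\mathbb E_X|I(X)|=2\sum_cp_c\rho_c+2\lambda D\le10Kw+2\lambda D$. ∎

*Proof of Theorem 2.* Here $K\le2^dm^{1/8}$ and $D=\sqrt d\,m^{-1/(8d)}$. On the event of Theorem 1, Markov's inequality gives

$$
\Pr_X\big[|I(X)|>\epsilon_c\big]\le\frac{10Kw+2\lambda D}{\epsilon_c}
=O\big(m^{-3/8}\sqrt{\ln m}+m^{-1/(8d)}\big).
$$

The implied constant depends only on $\epsilon_c,\delta,\lambda,d$. The bound is thus below $\epsilon_x$ for all large $m$, uniformly in $P$. ∎

This completes the proof of the main theorem.

### A.3 GENERATIVE MODELS

*Proof of Theorem 3.* For $y\in\{0,1\}$, let $a_y=\Pr[Y=y]$ and let $f_y$ be the class density. Let $\hat a_y$ be the sample frequency of label $y$, and let $\hat f_y$ be the density estimated from the points with that label. If there are fewer than $N$ such points, let $\hat f_y$ be any density. Return

$$
h=\frac{\hat a_1\hat f_1}{\hat a_0\hat f_0+\hat a_1\hat f_1},
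$$

with $0/0=0$. Since $(1-h)\hat a_1\hat f_1=h\hat a_0\hat f_0$, almost everywhere

$$
(a_0f_0+a_1f_1)(\ell-h)=(1-h)(a_1f_1-\hat a_1\hat f_1)-h(a_0f_0-\hat a_0\hat f_0).
$$

Taking absolute values and integrating gives

$$
\mathbb E_X|\ell-h|\le\sum_y\|a_yf_y-\hat a_y\hat f_y\|_1
\le2|a_1-\hat a_1|+\sum_y\hat a_y\|f_y-\hat f_y\|_1 .
$$

By Lemma 1 with $t=\epsilon/6$, the first term is at most $\epsilon/3$ except with probability $\delta/3$. Given the labels, the points with label $y$ are i.i.d. from $f_y$. So, except with probability $2\delta/3$, the classes with at least $N$ points together contribute at most $\epsilon/3$. As $m\ge2N$, at most one class has fewer than $N$ points, and it contributes at most $2N/m\le\epsilon/3$. ∎

*Proof of Example 1.* Take $\mathcal X=\mathbb F_q^n\times\mathbb F_q$. Let $\mathcal F$ consist of the uniform distribution on $\mathcal X$ and, for each $v\in\mathbb F_q^n$, the uniform distribution $f_v$ on the graph $G_v=\{(u,\langle v,u\rangle):u\in\mathbb F_q^n\}$.

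The estimator returns $f_v$ if $G_v$ is the only graph containing its sample, and the uniform distribution otherwise. A graph other than the source contains $k$ sample points with probability $q^{-k}$. So for $k\ge n+4$ the estimator is exact, except with probability at most $q^{n-k}\le q^{-4}\le\delta/3$.

For the lower bound, give label $1$ probability $1/(q+1)$ and class distribution $f_v$. Give label $0$ the uniform class distribution. Put $\kappa=q^{-n}/(q+1)$. Points of $G_v$ have mass $2\kappa$ and CLF $1/2$. All other points have mass $\kappa$ and CLF $0$.

Draw $v$ uniformly, and then draw $m\le n/(6\epsilon)=(q+1)n/2$ examples. The number of positive examples has mean and variance at most $n/2$. By Chebyshev's inequality it is at most $3n/4$ with probability at least $1-8/n$. In that case the span $W$ of their first components has $|W|\le q^{3n/4}$.

Given the sample, $v$ is uniform among the solutions of the linear equations supplied by the positive examples. Thus $\langle v,u\rangle$ is uniform for each $u\notin W$. A prediction $h$ at a point $(u,b)$ with $u\notin W$ therefore contributes

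$$
\frac{2\kappa}{q}\Big|h-\frac12\Big|+\frac{(q-1)\kappa}{q}|h|\ \ge\ \frac\kappa q
$$

to the conditional expected error. Summing over these $q(q^n-|W|)$ points and averaging over the sample, the expected error is at least

$$
\frac{(1-8/n)(1-q^{-n/4})}{q+1}>\frac2{3(q+1)}=\epsilon+\delta.
$$

But an $(\epsilon,\delta)$-CLF-learner has expected error at most $\epsilon+\delta$ for every $v$. ∎

*Proof of Theorem 4.* Let $\sigma(z)=1/(1+e^{-z})$, so that $\ell(x)=\sigma(2\theta x)$. Set $T=(2Y_1-1)X_1\sim\mathcal N(\theta,1)$ and return $h(x)=\sigma(2Tx)$. By Chebyshev's inequality, $|T-\theta|\le2$ with probability at least $3/4$. In that case every $s$ between $T$ and $\theta$ is at least $1/\epsilon$. Writing $z=2sx$,

$$
\Big|\frac{\partial}{\partial s}\sigma(2sx)\Big|=\frac{|z|\sigma'(z)}s\le\frac{|z|e^{-|z|}}s\le\frac\epsilon e .
$$

The mean value theorem gives $\sup_x|h(x)-\ell(x)|\le2\epsilon/e<\epsilon$. ∎

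## B COMPARISON OF METHODS

The table lists what each route needs to obtain both guarantees for Algorithm 1. All three also use a union bound and the Lipschitz condition.

| | ABLU | Conditioning on cells | Appendix A.2 |
|---|---|---|---|
| Concentration | Cell masses, then positive-label counts | Labels under a conditional law, then cell counts under the original law | One application, at one fixed threshold |
| Random denominator | A lemma propagating two errors through a ratio | Conditional independence, a bound at a random sample size, then removal of the conditioning | Cancels from both sides |
| Non-triviality | A mass threshold, with heavy and light cells treated separately | A further argument about the counts | Sum $p_c\rho_c\le5w$ and apply Markov's inequality |

For validity alone, the conditioning argument is also short. It yields a smaller radius, of order $\sqrt{\ln(2K/\delta)/(m\hat p_c)}$, which ABLU's theorem does not require. The saving over that route lies in proving the whole theorem at once: the sample is never conditioned on, and everything after (1) is deterministic in the sample.
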